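# Multi-scale optimization without sphericity: certified black-box global optimization within O(N log N) of the volume bound

Claude

*Autonomous unpublished manuscript*

**Abstract** Finite-time bounds for multi-scale optimization algorithms are a product of two terms. One is a volume ratio, which measures the size of the near-optimal sets of the objective function. The other comes from the cells of the partition and grows exponentially with the dimension $N$. This paper reduces the second term to $O(N\log N)$. We assume only that the objective is measurable and Hölder continuous at one maximizer, with known constants, in an $\ell_p$ or other monotone norm. A randomized algorithm then finds and certifies an $\varepsilon$-optimal point of a box with $O(N\log N)\,\mathcal V$ evaluations in expectation. Here $\mathcal V$ is the volume ratio summed over scales, including a boundary term. In the Euclidean norm, the factor cannot be $o(N)$. On every $C^1$ function with interior maximizers and slope strictly below the given Lipschitz bound, the algorithm is within $O(N\log N)$ of the shortest certificate as $\varepsilon\to0$, while Euclidean branch-and-bound on boxes is exponentially worse. A comparison-based variant needs no knowledge of the smoothness, and its overhead is polynomial in $N$ and in the logarithm of the resolution. Only function evaluations are counted; the auxiliary computation is at least exponential in $N$.

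**Keywords** Global optimization · Black-box functions · Multi-scale · Error certificates · Covering density · Convergence analysis

## 1 Introduction

In many design and calibration problems, the objective function is available only through a costly simulation. An optimization algorithm is then judged by the number of evaluations it needs. Consider the bound-constrained problem

$$\text{maximize } f(x)\quad\text{subject to } x\in\mathcal X=\{x\in\mathbb R^N: l\le x\le u\},\tag{1}$$

with a maximizer $x^*$ and optimal value $f^*$. After $n$ evaluations, an algorithm returns the best point $x(n)$ it has evaluated and incurs the regret $f^*-f(x(n))$.

Many methods for (1) refine a partition of $\mathcal X$ over several scales. Examples are Lipschitzian optimization (**LO**) [15,17], **DIRECT** [8], **MCS** [7], and the optimistic algorithms **DOO** and **SOO** [13]. Al-Dujaili, Suresh and Sundararajan [1] brought them together as multi-scale optimization (**MSO**). Their analysis assumes local Hölder continuity of $f$, bounded cells, and sphericity of the cells. It bounds the work at each scale by the volume of a near-optimal set divided by the volume of a cell.

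If cells were balls, this quotient would depend only on $f$ and on its smoothness bound. We call the sum of these ideal quotients over all scales the *volume bound*. Actual cells are far from being balls: a box occupies an exponentially small part of any Euclidean ball that contains it. The deterioration with dimension reported in [1] thus has two possible sources, the function and the method. The question addressed here is how much of it the method can avoid.

For $N=1$, Hansen, Jaumard and Lu [6] showed that Piyavskii's algorithm is within a constant factor of the shortest certificate, and they related both to an integral. Bachoc, Cesari and Gerchinovitz [2] extended the integral bound to every dimension, with a constant that contains the factor $128^N$. Zhao [18] recently removed a logarithm from their lower bound and noted that the remaining gap is exponential in the dimension. To our knowledge, every earlier general upper bound loses an exponential factor against the volume bound.

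We show that a nearly linear factor suffices, with neither of the two assumptions on cells. For any monotone norm and $N\ge2$, the results are as follows.

1. Under local Hölder continuity with known constants, $O(N\log N)$ times the volume bound suffices, in expectation, to find and certify an $\varepsilon$-optimal point (Theorem 1). The implied constant depends only on the Hölder exponent. The volume bound includes a boundary term, which stays bounded as $\varepsilon\to0$ if $f$ is continuous and its maximizers are interior.
2. With no knowledge of the smoothness, and without a certificate, comparisons alone attain the largest single-scale volume ratio up to a factor polynomial in $N$ and in the logarithm of the resolution (Theorem 2).
3. On $C^1$ functions with interior maximizers and slope strictly below the Lipschitz bound, the first algorithm is asymptotically within $O(N\log N)$ of an algorithm that knows $f$ in advance. In the Euclidean norm, box partitions are exponentially worse on each such function, and the factor in Theorem 1 is optimal up to $O(\log N)$ (Theorem 3).
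4. On the unit cube with the maximum norm, let the slope of $f$ and the accuracy be at most a fraction $\lambda\le1/8$ of the Lipschitz bound. A competitive ratio polynomial in $N$ is possible if and only if $\lambda=O(N^{-1}\log N)$ (Theorem 4).

Section 2 fixes the notation. Section 3 presents the algorithms and relates them to earlier ones, and Sect. 4 contains the analysis. Section 5 discusses the bounds with a worked example, and Sect. 6 concludes.

## 2 Some preliminaries

Throughout, $N\ge2$ and $f$ is Borel measurable. The norm $\|\cdot\|$ is *monotone*: if $|y_i|\le|z_i|$ for all $i$, then $\|y\|\le\|z\|$. We write $B(z,t)$ for the closed ball, $v(t)$ for its volume, and $D$ for the diameter of $\mathcal X$. The letters $c,C$ denote positive absolute constants, and $C_\alpha$ depends only on $\alpha$.

Let $\Pi$ clip each coordinate to its bounds, and extend $f$ to $\mathbb R^N$ by $f(z)=f(\Pi z)$. An evaluation at $z$ means an evaluation at the feasible point $\Pi z$. Put $\Delta=f^*-f$.

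**Assumption 1** (local Hölder continuity) There are $L,\alpha>0$ such that $\Delta(x)\le\ell(\|x-x^*\|)$ for all $x\in\mathcal X$, where $\ell(t)=Lt^\alpha$.

Fix an accuracy $0<\varepsilon\le\ell(D)$ and let $r_\varepsilon=\ell^{-1}(\varepsilon)$. A number $\kappa\ge0$ is a *margin* if

$$\Delta(z)+\kappa\le\max\{\ell(\|z-x^*\|),\varepsilon\}\tag{2}$$

for all $z\in\mathcal X$. Since $\|\Pi z-x^*\|\le\|z-x^*\|$, both Assumption 1 and (2) extend from $\mathcal X$ to $\mathbb R^N$. Under Assumption 1, $\kappa=0$ is always a margin. A larger margin sharpens the bounds, and the algorithms do not need to know it.

**Definition 1** For a margin $\kappa$, the **exclusion radius** and the **volume bound** are

$$\rho(z)=\max\{\ell^{-1}(\Delta(z)+\kappa),\ r_\varepsilon,\ \operatorname{dist}(z,\mathcal X)\},\qquad \mathcal V=\int_{\{\rho\le ND\}}\frac{dz}{v(\rho(z))}.$$

The part of the integral outside $\mathcal X$ is the **boundary term**.

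To see $\mathcal V$ as a sum over scales, let

$$V(t)=\frac{\operatorname{vol}\{\rho\le t\}}{v(t)},\qquad M(a,b)=N\int_a^bV(t)\,\frac{dt}t .$$

Suppose that $\kappa=0$, that $t\ge r_\varepsilon$, and that the $\ell(t)$-optimal set avoids the boundary of $\mathcal X$. Then $V(t)$ is the volume of that set divided by $v(t)$. This is the quotient in [1, Eq. (38)] with perfectly spherical cells.

By (2), we have $B(x^*,t)\subseteq\{\rho\le t\}\subseteq B(x^*,t+D)$ for $t\ge r_\varepsilon$. Hence

$$1\le V(t)\le(1+D/t)^N\qquad(t\ge r_\varepsilon).\tag{3}$$

Also $V(t)\ge V(b)/e$ for $b\le t\le e^{1/N}b$. Fubini's theorem therefore gives, for $r_\varepsilon\le a\le b$,

$$\int_{\{\rho\le b\}}\frac{dz}{v(\max\{\rho(z),a\})}=V(b)+M(a,b)\le e\,M(a,2b).\tag{4}$$

In particular,

$$\mathcal V=V(ND)+M(r_\varepsilon,ND)\ge N\log N.\tag{5}$$

**Definition 2** An algorithm is **certified** for a class of functions if, for every function in the class and every outcome of its random choices, its regret is at most $\varepsilon$ whenever it stops.

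## 3 Nearest-neighbour elimination (NNE)

An **MSO** algorithm usually creates a cell and then evaluates a point in it. We reverse the order. A point is sampled first, and its cell consists of the remaining candidates nearest to it. A cell that is not eliminated is dissolved, so it imposes no shape on later cells.

### 3.1 A generic procedure

Algorithm 1 takes a set $Y\subseteq\mathcal X$ covered by $m$ balls of radius $R$, a resolution $r\le R$, and an even integer $k\ge2m$.

**Algorithm 1** A pass of nearest-neighbour elimination

1. Put $\delta=r/(2N)$. Let the *pool* $W$ be a maximal subset of $Y$ with mutual distances greater than $\delta$.
2. While $|W|\ge4k$, perform a *round*:
   - Put $\mu=\lfloor|W|/(2k)\rfloor$ and $P=W$.
   - Make $k$ successive *draws*. In each, let $g(z)$ be the distance from $z$ to its $\mu$-th nearest point of the current $P$. Sample $z$ with density proportional to
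   $$\mathbf 1\{g(z)\le2(N+1)R\}\big/v(g(z)),$$
   and evaluate $f(z)$. The *group* of the draw consists of the $\mu$ points of $P$ nearest to $z$. Its *ball* is $B(z,s)$ with $s=g(z)+\delta$. Remove the group from $P$.
   - **Accept** at least $k/2$ of the draws and delete their groups from $W$.
3. For each $y$ left in $W$, evaluate $f(y)$ and accept the ball $B(y,\delta)$.

Ties are broken by a fixed rule. The two algorithms below differ in which draws they accept.

### 3.2 Known smoothness (C-NNE)

Let $\hat f$ be the best value observed so far. Give a ball $B(z,s)$ the b-value

$$b(z,s)=\begin{cases}f(z)+\ell\big((1+1/N)s\big),&s>r,\\-\infty,&s\le r.\end{cases}$$

In each round, the $k/2$ draws with the smallest b-values are accepted. A pass *succeeds* if, at its end, every accepted ball satisfies $b(z,s)\le\hat f+\ell(r)$.

Put $A=\max\{1,(2N/\alpha)^{1/\alpha}\}$ and $\Lambda=3N^2A$, so that $\log\Lambda\le C_\alpha\log N$. Since $(1+1/N)^\alpha-1>\alpha/(2N)$,

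$$\ell\big((1+1/N)s\big)>\ell(s)+\ell(r)\qquad\text{for } s\ge Ar.\tag{6}$$

Let $h$ be the least nonnegative integer with $\Lambda^{h+2}r_\varepsilon\ge D$. For $0\le i\le h$, put $r_i=\Lambda^{h-i}r_\varepsilon$ and $R_i=\Lambda^2r_i$. Then $r_0\le D\le R_0$ and $R_{i+1}=\Lambda r_i$.

**Algorithm 2** Certified nearest-neighbour elimination (**C-NNE**)

Start with $m_0=1$ ball of radius $R_0$ containing $\mathcal X$. At stage $i=0,\dots,h$:

1. *Cover.* Let $Y$ be the part of $\mathcal X$ in the $m_i$ current balls. Run passes with $R=R_i$, $r=r_i$ and $k=2m_i,4m_i,8m_i,\dots$ until one succeeds. If $i=h$, stop.
2. *Thin.* Keep the accepted balls of the successful pass that have radius at most $Ar_i$. Sample $U\in[NAr_i,N^2Ar_i]$ with $\log U$ uniform. For each kept ball, with centre $y$, evaluate $f$ at a uniform point $z\in B(y,U)$. The ball *survives* if $f(z)+\ell((1+1/N)U)\ge\hat f$.
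3. *Merge.* Choose a maximal set of surviving centres with mutual distances greater than $2U$. The $m_{i+1}$ balls of radius $R_{i+1}$ about these centres become the current balls.

### 3.3 Unknown smoothness (R-NNE)

A *rank pass* with resolution $r\le D$ and integer width $q\ge1$ is Algorithm 1 with

$$Y=\mathcal X,\quad m=1,\quad R=D,\quad H=\lceil N\log(4ND/r)\rceil,\quad k=2qH.$$

Put $t_j=re^{j/N}$. A draw has class $0$ if $s\le r$, and class $j\in\{1,\dots,H\}$ if $t_{j-1}<s\le t_j$. In each class $j\ge1$, the $q$ draws with the largest values of $f$ are held back (all of them, if there are fewer than $q$). Every other draw is accepted.

Given a budget $n$, **R-NNE** runs rank passes for $i=0,1,\dots$ with $r=D\exp(-2^i)$, the corresponding $H=H_i$, and

$$q_i=\big\lfloor n/(32(i+1)^2H_i^2)\big\rfloor,$$

for as long as $q_i\ge1$. It returns the best point evaluated.

### 3.4 Related algorithms in the literature

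Certifying optimality by a cover with balls of varying radii goes back to Evtushenko [5]. Apart from the factor $1+1/N$, the b-value above is that of **DOO**. Keeping the best points at each scale is the principle of **SOO** [13] and SequOOL [3], and deleting half of the candidates follows successive halving [9]. LIPO [12] also avoids partitions, but it evaluates only points that may still be maximizers. **NNE** may evaluate a point that has already been excluded.

The sampling density is a truncated and normalized nearest-neighbour density estimate [10] of the pool. Removing a fixed fraction of a fine net at each step is the greedy covering method [11], which Naszódi [14] used to derive Rogers' $O(N\log N)$ bound [16] for coverings by equal bodies. Here the radii vary arbitrarily, and each is learned only after its evaluation has been paid for. Lemma 1 is what handles this difficulty.

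## 4 Convergence analysis of NNE algorithms

### 4.1 A dimension-free inequality

The first lemma bounds the normalizing constant of the sampling density from below, independently of the dimension and the norm.

**Lemma 1** *Let a finite set $P\subset\mathbb R^N$ be covered by $m$ balls of radius $R$, and let $2\le\mu\le|P|$. Let $g(z)$ be the distance from $z$ to its $\mu$-th nearest point of $P$, and put $R^+=2(N+1)R$. Then*

$$\frac13\Big(\frac{|P|}\mu-m\Big)\le Z:=\int_{\{g\le R^+\}}\frac{dz}{v(g(z))}<\infty .$$

*Proof* The function $g$ is 1-Lipschitz and is at least half the least distance between two points of $P$. The domain of integration is bounded, so $Z$ is finite.

For each $z$, fewer than $\mu$ points $y\in P$ satisfy $\|z-y\|<g(z)$. Thus

$$\mu Z\ge\sum_{y\in P}\psi(y),\qquad\psi(y)=\int\frac{\mathbf 1\{\|z-y\|<g(z)\le R^+\}}{v(g(z))}\,dz .$$

At least $|P|-m\mu$ points of $P$ lie in a covering ball that contains $\mu$ or more points of $P$. Each such point $y$ has $g(y)\le2R$. It suffices to show that $\psi(y)\ge1/3$ for these points.

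Use polar coordinates about $y$. Then $\psi(y)$ is the average over unit vectors $w$, with respect to the cone probability measure, of

$$\int_0^\infty\mathbf 1\{t<\gamma(t)\le R^+\}\,\frac{Nt^{N-1}}{\gamma(t)^N}\,dt,\qquad\gamma(t)=g(y+tw).\tag{7}$$

On $[0,2NR]$ we have $\gamma(t)\le2R+t\le R^+$. There are two cases.

1. If $\gamma(t)>t$ throughout this interval, then (7) is at least $(2NR/R^+)^N\ge1/e$.
2. Otherwise, let $t_0\in(0,2NR]$ be the first solution of $\gamma(t)=t$. For $t<t_0$, the Lipschitz property gives $t<\gamma(t)\le2t_0-t$. Hence (7) is at least
$$\int_0^{t_0}\frac{Nt^{N-1}}{(2t_0-t)^N}\,dt\ \ge\ \frac12\int_0^{t_0}\frac{d}{dt}\Big(\frac t{2t_0-t}\Big)^Ndt=\frac12 .$$

In both cases (7) exceeds $1/3$. □

**Lemma 2** *Every pass has the following properties.*

*(i) It has $T\le1+6N\log(1+4NR/r)$ rounds and uses at most $k(T+4)$ evaluations.*

*(ii) The accepted balls cover $Y$, and each of them meets $\mathcal X$.*

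*(iii) Every draw satisfies $\operatorname{dist}(z,\mathcal X)\le s\le4NR$. Given the past, $s$ is a function of $z$, and where $s>r$ the density of $z$ is at most $6e/(k\,v(s))$.*

*Proof* A volume comparison gives $|W|\le m(1+2R/\delta)^N$ initially. In a round, $\mu\ge2$ and $\mu\ge|W|/(3k)$. The groups are disjoint, so at least one sixth of $W$ is deleted. A round requires $|W|\ge4k>m$, and (i) follows.

Every point of $Y$ is within $\delta$ of the initial pool. Every point of that pool ends in an accepted group or is handled in step 3. This proves (ii).

The bounds on $s$ follow from $P\subseteq\mathcal X$ and $2(N+1)R\le3NR$. At each draw $|P|\ge|W|-k\mu\ge k\mu$, so Lemma 1 gives $Z\ge(k-m)/3\ge k/6$. If $s>r$, then $g(z)>r/2=N\delta$. Hence $s\le(1+1/N)g(z)$ and $v(s)\le e\,v(g(z))$, which proves (iii). □

### 4.2 Analysis of C-NNE

Let Assumption 1 hold and fix a margin $\kappa$. Let $n_i$ be the number of evaluations in step 1 of stage $i$, and put $M_i=M(r_i,\Lambda^4r_i)$. In the next two lemmas we condition on the history before stage $i$, suppose that $x^*\in Y$, and write $r=r_i$ and $R=R_i$. Note that $12NR\le\Lambda^4r$.

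**Lemma 3** *After a successful pass,*

$$f^*+\kappa\le\hat f+\ell(r).\tag{8}$$

*Moreover, $\mathbb E\,n_i\le C_1N\log N\,(m_i+M_i)$, where $C_1$ depends only on $\alpha$.*

*Proof* In any pass, some accepted ball $B(z,s)$ contains $x^*$. By (2) and $r\ge r_\varepsilon$,

$$s\le r\ \Rightarrow\ f^*+\kappa\le f(z)+\ell(r),\qquad\quad s>r\ \Rightarrow\ f^*+\kappa\le b(z,s).\tag{9}$$

If the pass succeeds, either case gives (8).

Call a draw *bad* if $s>r$ and $\rho(z)\le(1+1/N)s$. A draw that is not bad has $b(z,s)<f^*+\kappa$. This is clear when $s\le r$. When $s>r$, we have

$$\rho(z)>(1+1/N)s\ge\max\{r_\varepsilon,\operatorname{dist}(z,\mathcal X)\},$$

so $\Delta(z)+\kappa=\ell(\rho(z))>\ell((1+1/N)s)$, as claimed.

Suppose that no round has more than $k/2$ bad draws. Then every accepted b-value is below $f^*+\kappa$, and the second case of (9) is impossible. The first case gives $f^*+\kappa\le\hat f+\ell(r)$, so the pass succeeds.

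A bad draw satisfies $\max\{\rho(z),r\}\le(1+1/N)s\le6NR$. By Lemma 2(iii) and (4), the conditional probability that a draw is bad is at most

$$\frac{6e^2}k\int_{\{\rho\le6NR\}}\frac{dz}{v(\max\{\rho(z),r\})}\le\frac{6e^3M_i}k .$$

For $k\ge2000M_i$ this is at most $1/16$. A given round then has $k/2$ or more bad draws with probability at most $2^k16^{-k/2}=2^{-k}$. By (3), $M_i\ge N\log(12NR/r)$, so there are at most $7M_i\le k$ rounds. The pass therefore fails with probability at most $k2^{-k}\le1/4$.

Let $k_0\le\max\{2m_i,4000M_i\}$ be the first term of the doubling sequence that is at least $2000M_i$. The last value of $k$ used has expectation at most $k_0\sum_{j\ge0}2^j4^{-j}=2k_0$. The values used sum to at most twice the last one. By Lemma 2(i), a pass costs at most $C_\alpha kN\log N$ evaluations, and the bound follows. □

A successful pass may accept about $kN\log N$ balls. Passing them all to the next stage would multiply the bound by $N\log N$ at every stage. Steps 2 and 3 prevent this.

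**Lemma 4** *For $i<h$, the new current balls cover $x^*$, and*

$$\mathbb E\,m_{i+1}\le\tfrac12m_i+C_\alpha M_i .$$

*Proof* Let $B(y,s)$ be an accepted ball of the successful pass. If $s>Ar$, then (6) and success give $f(y)+\ell(s)<\hat f\le f^*$, so the ball does not contain $x^*$. Hence $x^*$ lies in a kept ball.

The test point of that ball is within $U+Ar\le(1+1/N)U$ of $x^*$, so the ball survives by Assumption 1. Every surviving ball lies within distance $2U+Ar\le\Lambda r=R_{i+1}$ of a chosen centre. This proves the first claim.

Put $U'=(1+1/N)^2U$ and $E=\{\rho\le U'\}$. If a ball survives, then by (8) and (6) its test point satisfies

$$\Delta(z)+\kappa\le\ell\big((1+1/N)U\big)+\ell(r)\le\ell(U').$$

Also $\operatorname{dist}(z,\mathcal X)\le U+Ar\le U'$ and $r_\varepsilon\le U'$. Thus $z\in E$. Given $U$ and the outcome of step 1, a kept ball with centre $y$ therefore survives with probability at most

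$$\varphi(y)=\operatorname{vol}\big(E\cap B(y,U)\big)/v(U).$$

Fix $\theta>0$. There are at most $n_i$ kept balls, so the expected number of survivors with $\varphi<\theta$ is at most $\theta\,\mathbb E\,n_i$. The balls $B(y,U)$ about the chosen centres are disjoint, so the number of chosen centres with $\varphi\ge\theta$ is at most

$$\operatorname{vol}(E)/(\theta v(U))\le e^2V(U')/\theta .$$

Finally, $\log U'$ is uniform on an interval of length $\log N$, and $U'\in[r,\Lambda r]$. Hence $\mathbb E\,V(U')\le M_i/(N\log N)$, and

$$\mathbb E\,m_{i+1}\le\theta\,\mathbb E\,n_i+\frac{e^2M_i}{\theta N\log N}.$$

Take $\theta=1/(2C_1N\log N)$ and apply Lemma 3. □

**Theorem 1 (Convergence of C-NNE)** *Let $L$, $\alpha$ and $0<\varepsilon\le LD^\alpha$ be given. Then **C-NNE** is certified for the functions satisfying Assumption 1. For every such function and every margin $\kappa$, its number of evaluations satisfies*

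$$\mathbb E\,n\le C_\alpha\,N\log N\cdot\mathcal V .$$

*Proof* By Lemma 4 and induction, $x^*\in Y$ at every stage. At the last stage $r=r_\varepsilon$, so (8) gives $f^*-\hat f\le\varepsilon$ for every outcome of the random choices.

Each $t$ lies in at most five of the intervals $[r_i,\Lambda^4r_i]$. By (3), $V(t)\le e$ for $t\ge ND$. With (5), this gives

$$\sum_iM_i\le5M(r_\varepsilon,\Lambda^4D)\le5(\mathcal V+4eN\log\Lambda)\le C_\alpha\mathcal V .$$

Summing the inequality of Lemma 4 gives $\sum_i\mathbb E\,m_i\le2+C_\alpha\sum_iM_i$. Stage $i$ uses at most $2n_i$ evaluations, so Lemma 3 completes the proof. □

*Remark 1* Monotonicity of the norm was used only to extend $f$ beyond $\mathcal X$. Suppose that $f$ can be evaluated on all of $\mathbb R^N$, has a global maximizer in $\mathcal X$, and satisfies Assumption 1 and (2) everywhere. Then Theorem 1 holds for every norm. For a constant function, it recovers the order of Rogers' covering bound [16].

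### 4.3 Analysis of R-NNE

Assumption 1 is not needed here. Define

$$\omega(t)=\sup_{\|z-x^*\|\le t}\Delta(z),\qquad E_t=\{z:\operatorname{dist}(z,\mathcal X)\le t,\ \Delta(z)\le\omega(t)\}.$$

**Theorem 2 (Convergence of R-NNE)** *Let $f$ be measurable with a maximizer $x^*$. For $0<a\le D$ and $0<\eta<1$, put*

$$V^*=\sup_{t\ge a}\frac{\operatorname{vol}(E_t)}{v(t)},\qquad H_a=N\log\frac{2ND}a .$$

*Then **R-NNE** uses at most $n$ evaluations. Its regret is at most $\omega(a)$ with probability at least $1-\eta$, provided that*

$$n\ge C\,H_a^2\log^2H_a\,\big(V^*+\log(H_a/\eta)\big).$$

*Proof* We have $H\ge5$. By Lemma 2(i), a rank pass has at most $7H$ rounds and uses at most $16qH^2$ evaluations. The total is therefore at most $\sum_in/(2(i+1)^2)\le n$.

Consider the first index $i$ for which $r\le a$. Then $H_i\le CH_a$ and $i+1\le C\log H_a$. If the constant in the hypothesis is large enough, this pass is run with

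$$q\ge250V^*+\log_2(7H_i^2/\eta).$$

Let $y^*$ be a point of its initial pool within $\delta$ of $x^*$. Suppose that $y^*$ reaches step 3, or is deleted by a draw of a class $j$ with $t_j\le a$. Then some evaluation is made within distance $a$ of $x^*$, and the regret is at most $\omega(a)$.

Otherwise, $y^*$ is deleted by a draw of a class $j$ with $t_j>a$. That draw has $\Delta(z)\le\omega(t_j)$. In the same round, $q$ draws of class $j$ have values at least as large, so all of them lie in $E_{t_j}$.

By Lemma 2(iii), a draw has class $j$ and lies in $E_{t_j}$ with conditional probability at most $6e^2V^*/k$. The probability of $q$ such draws in one round is at most

$$\binom kq\Big(\frac{6e^2V^*}k\Big)^q\le\Big(\frac{6e^3V^*}q\Big)^q\le2^{-q}.$$

A union bound over at most $7H_i^2$ pairs of a round and a class completes the proof. □

Under Assumption 1, the choice $a=r_\varepsilon$ gives $\omega(a)\le\varepsilon$ and $V^*\le\sup_{t\ge r_\varepsilon}V(t)$, with $\kappa=0$.

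### 4.4 Comparison with the shortest certificate

Now let $\alpha=1$ and let $f$ be $L$-Lipschitz. Put

$$\sigma(x)=\frac{\Delta(x)+\varepsilon}L,\qquad I=\int_{\mathcal X}\frac{dx}{v(\sigma(x))}.$$

Let $n^*$ be the least number of balls $B(x,\sigma(x))$, with $x\in\mathcal X$, that cover $\mathcal X$.

When an algorithm certified for $L$-Lipschitz functions stops, the balls about its evaluation points $x_j$ form such a cover. Otherwise, the $L$-Lipschitz function $\min_j(f(x_j)+L\|\cdot-x_j\|)$ would agree with the data and exceed $f^*+\varepsilon$ somewhere. Conversely, the centres of such a cover, together with $x^*$, certify $\varepsilon$-optimality. Thus $n^*$ is, to within one evaluation, the cost of the best certified algorithm designed for $f$.

If $f$ is $\lambda L$-Lipschitz on $B(x,\sigma(x))\cap\mathcal X$, with $\lambda<1$, then $\sigma\ge(1-\lambda)\sigma(x)$ on that set. Every measurable subset $S$ of it therefore satisfies

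$$\int_S\frac{dy}{v(\sigma(y))}\le(1-\lambda)^{-N}\,\frac{\operatorname{vol}(S)}{v(\sigma(x))}.\tag{10}$$

In particular, $n^*\ge(1-\lambda)^NI$ if $f$ is $\lambda L$-Lipschitz on $\mathcal X$. This lower-bound argument is due to Zhao [18], who gives a sharper constant.

**Theorem 3 (Optimality of C-NNE)** *In (a) and (b), let $f$ be $C^1$, with Lipschitz constant less than $L$ and all maximizers in the interior of $\mathcal X$. Let $n$ be the number of evaluations of **C-NNE**.*

*(a) $\displaystyle\limsup_{\varepsilon\to0}\ \mathbb E\,n/n^*\le CN\log N$.*

*(b) In the Euclidean norm, let $n_{\rm box}$ be the least size of a partition of $\mathcal X$ into boxes, each contained in some ball $B(x,\sigma(x))$ with $x\in\mathcal X$. Then*

$$\liminf_{\varepsilon\to0}\frac{n_{\rm box}}{\mathbb E\,n}\ge\frac{c\,(\pi e/2)^{N/2}}{N^{3/2}\log N}.$$

*(c) In the Euclidean norm, a constant function has $\liminf_{\varepsilon\to0}n^*/\mathcal V\ge cN$. Hence no certified algorithm satisfies the bound of Theorem 1 with $o(N)$ in place of $N\log N$.*

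*Proof* Let $\lambda L$ be the Lipschitz constant of $f$, and fix $\eta\in(0,1)$. Let $G_a$ be the set of points within distance $a$ of a maximizer. The gradient vanishes at the maximizers. We can therefore choose $a>0$ so that $G_a$ is interior to $\mathcal X$ and the gradient has dual norm at most $\eta L$ on $G_a$. Below, $O(1)$ refers to $\varepsilon\to0$ with $f$ and $\eta$ fixed.

For $\varepsilon\le(1-\lambda)La$, the number $\kappa=(1-\eta)\varepsilon$ is a margin. To check (2), write $d=L\|x-x^*\|$. If $d\le La$, then $\Delta(x)+\kappa\le\eta d+(1-\eta)\varepsilon$. If $d>La$, then $\Delta(x)+\kappa\le\lambda d+\varepsilon\le d$.

With this margin, $\rho\ge(1-\eta)\sigma$ on $\mathcal X$. Outside $\mathcal X$, we have $\rho\ge\min_{\partial\mathcal X}\Delta/L>0$. Therefore

$$\mathcal V\le(1-\eta)^{-N}I+O(1).\tag{11}$$

Moreover $I\to\infty$, because $\sigma(x)\le\|x-x^*\|+\varepsilon/L$.

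Put $a'=(1-\lambda)a/8$ and let $\varepsilon\le La'$. If $B(x,\sigma(x))$ meets $G_{a'}$ at $y$, then

$$(1-\lambda)\sigma(x)\le\sigma(y)\le2a'.$$

Thus $\sigma(x)\le a/4$, the ball lies in $G_a$, and (10) applies to it with $\eta$ in place of $\lambda$. The part of $I$ outside $G_{a'}$ is $O(1)$. Hence

$$n^*\ge(1-\eta)^N(I-O(1)).$$

Combining this with (11) and Theorem 1, and then letting $\eta\to0$, proves (a).

By the arithmetic–geometric mean inequality, a box in a Euclidean ball of radius $t$ has volume at most $(2t/\sqrt N)^N=v(t)/\beta_N$. Stirling's formula gives

$$\beta_N=v(1)(\sqrt N/2)^N\ge c\,(\pi e/2)^{N/2}/\sqrt N .$$

Applying (10) to the boxes that meet $G_{a'}$ yields $n_{\rm box}\ge\beta_N(1-\eta)^N(I-O(1))$. Part (b) now follows in the same way as (a).

For a constant function, $\rho(z)=\max\{r_\varepsilon,\operatorname{dist}(z,\mathcal X)\}$. Dominated convergence gives $\mathcal V\,v(r_\varepsilon)\to\operatorname{vol}(\mathcal X)$. Repeating an optimal cover periodically covers $\mathbb R^N$ by equal balls, with density $n^*v(r_\varepsilon)/\operatorname{vol}(\mathcal X)$. By the theorem of Coxeter, Few and Rogers [4], every covering of $\mathbb R^N$ by equal Euclidean balls has density at least $cN$. This proves (c). □

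Part (b) applies to certified **DOO** on boxes. More generally, it applies to any method that spends one evaluation per box and bounds $f$ on the box by that value plus $L$ times the radius, whatever its splitting rule.

Part (a) is asymptotic in $\varepsilon$. The next theorem shows what can be achieved uniformly. Let $\mathcal X=[0,1]^N$ with the maximum norm and $L=1$, and define

$$Q_N(\lambda)=\inf\ \sup\ \mathbb E\,n/n^* .$$

The infimum is over algorithms certified for 1-Lipschitz functions. The supremum is over $\lambda$-Lipschitz functions and accuracies $0<\varepsilon\le\lambda$.

**Theorem 4 (Competitive ratio)** *For $0<\lambda\le1/8$,*

$$\frac{c\,(1+\lambda/2)^N}{N\log N}\le Q_N(\lambda)\le C\,e^{8\lambda N}N\log N .$$

*The upper bound is attained by **C-NNE**, which does not know $\lambda$.*

*Proof* For the upper bound, use the margin $\kappa=(1-\lambda)\varepsilon$. Then $\sigma(\Pi z)\le(1+\lambda)\rho(z)$. Since $\sigma\le2\lambda$ on $\mathcal X$, we also have $I\ge(4\lambda)^{-N}\ge2^N$.

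If $\rho(z)\le t$, then $z\in[-t,1+t]^N$. The homothety of this cube onto $\mathcal X$ sends $z$ to a point $x$ within distance $t$ of $\Pi z$, so $\sigma(x)\le(1+2\lambda)t$. Consequently

$$V(t)\le(1+2t)^N\operatorname{vol}\{x\in\mathcal X:\sigma(x)\le(1+2\lambda)t\}\big/v(t).$$

We split (5) into three ranges.

1. The range $t\le2\lambda$ contributes at most $(1+4\lambda)^N(1+2\lambda)^NI$, by Fubini's theorem.
2. For $2\lambda\le t\le1$, use $V(t)\le\phi(t):=(1+1/(2t))^N$ and $N\phi(t)/t=-(2t+1)\phi'(t)$. This range contributes at most $3\phi(2\lambda)\le3(1+4\lambda)^NI$.
3. The rest contributes at most $e+(3/2)^NN\log N\le CI$.

Thus $\mathcal V\le Ce^{6\lambda N}I\le Ce^{8\lambda N}n^*$, and Theorem 1 applies.

For the lower bound, let $\varepsilon$ be small, and put $s=\varepsilon/2$, $t=(1+\lambda/2)\varepsilon$ and $\nu=2N\log(2N)$. Let $\Xi$ be a Poisson process of intensity $\nu/v(t)$ on $[t,1-t]^N$, and define

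$$f(x)=-\lambda\max\{0,\ s-\operatorname{dist}(x,\Xi)\}.$$

This function is $\lambda$-Lipschitz with $f^*=0$. We have $\sigma\ge\varepsilon$ everywhere and $\sigma=t$ on $\Xi$.

Tile $\mathcal X$ by $\lceil N/t\rceil^N$ equal cubes. A tile is covered by a ball $B(\xi,t)$ with $\xi\in\Xi$ if such a point lies within $(1-1/(2N))t$ of its centre. For centres in $[2t,1-2t]^N$, this fails with probability at most $e^{-\nu/2}=(2N)^{-N}$. There are $o(t^{-N})$ other tiles. Cover each remaining tile by the ball about its own centre. As $\varepsilon\to0$, this gives

$$\mathbb E\,n^*\le(\nu+1+o(1))/v(t).$$

Now run any certified algorithm, and reveal with each evaluation all points of $\Xi$ within distance $s$. These points determine the function value. By the independence property of the Poisson process, an evaluation reveals at most $\nu v(s)/v(t)$ new points in conditional expectation.

The ball $B(x,\sigma(x))$ of an evaluation either has radius $\varepsilon$ or lies in $B(\xi,\varepsilon+s)$ for a revealed point $\xi$. These balls must cover $\mathcal X$, so

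$$1\le\mathbb E\,n\,\Big(v(\varepsilon)+\frac{\nu\,v(s)\,v(\varepsilon+s)}{v(t)}\Big)\le\mathbb E\,n\ v(\varepsilon)\big(1+\nu(3/4)^N\big)\le C\,v(\varepsilon)\,\mathbb E\,n .$$

Here the expectations include the choice of $\Xi$. The worst-case ratio of the algorithm is at least $\mathbb E\,n/\mathbb E\,n^*$, and $v(t)/v(\varepsilon)=(1+\lambda/2)^N$. □

## 5 Discussion

Table 1 compares the costs of certification in a setting where all the bounds refer to the same integral.

**Table 1** Evaluations divided by $I$ as $\varepsilon\to0$, in the Euclidean norm, for $C^1$ functions with interior maximizers and Lipschitz constant below $L$

| Method | Factor | Source |
|---|---|---|
| Certified **DOO**, earlier upper bound | a constant containing $128^N$ | [2] |
| Any box partition, one evaluation per box | at least $c(\pi e/2)^{N/2}/\sqrt N$ | proof of Theorem 3(b) |
| **C-NNE** | at most $CN\log N$ | Theorem 1 and (11) |
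| Any certified algorithm | at least $1$ | proof of Theorem 3(a), following [18] |

### 5.1 A worked example

Let $x^*$ be interior, and suppose, as in [1], that

$$L'\|x-x^*\|^\beta\le\Delta(x)\le L\|x-x^*\|^\alpha\qquad(x\in\mathcal X).$$

Take $\kappa=0$. The set $\{\rho\le t\}\cap\mathcal X$ lies in a ball of radius $(Lt^\alpha/L')^{1/\beta}$, and the boundary term is bounded as $\varepsilon\to0$.

If $\beta>\alpha$, the near-optimality exponent of [1] is $d=N(1/\alpha-1/\beta)$, and Theorem 1 gives

$$\mathbb E\,n\le C_\alpha N\log N\ \frac\beta{\beta-\alpha}\ \frac{L^{N/\alpha}}{(L')^{N/\beta}}\ \varepsilon^{-d}+O(1).$$

No sphericity constant appears. If $\beta=\alpha$, then

$$\mathbb E\,n\le C_\alpha N^2\log N\ (L/L')^{N/\alpha}\log(1/\varepsilon)+O(1).$$

For $\Delta(x)=\|x-x^*\|^\alpha$ and $L=1$, which includes the worked example of [1], the asymptotic cost is thus $O(N^2\log N)$ evaluations per certified digit. It remains polynomial in $N$ when $L/L'=1+O(N^{-1}\log N)$, although such functions may have infinitely many local maxima. The $O(1)$ terms depend on $f$ and $N$.

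### 5.2 Limitations

The volume bound is itself exponential in $N$ for many functions, and Theorem 3 shows that this cost is real. The boundary term can also be exponential in $N$, and we do not claim that it is sharp.

The algorithms are economical only in evaluations. A pool may contain $N^{O(N)}$ points per current ball, and we give no efficient way of sampling from its nearest-neighbour density.

A gap of order $\log N$ remains between Theorems 1 and 3(c). For constant functions, it is the gap between the covering bounds of [16] and [4].

## 6 Conclusions

The finite-time analysis of multi-scale optimization rests on one assumption about the function and two about the partition. We have shown that, for the number of evaluations, the first is enough. Under local Hölder continuity with known constants, nearest-neighbour elimination certifies an $\varepsilon$-optimal point within a factor $O(N\log N)$ of the volume bound, in every monotone norm. The additional exponential factor in earlier bounds is therefore avoidable, although Euclidean certificates built from boxes must pay it. Whether the same guarantee can be obtained with polynomial auxiliary computation remains open.
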